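# Rank Centrality Converges Logarithmically on Round Robins with Poisson Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rank Centrality is often used as a substitute for the maximum likelihood (ML) estimator of the Bradley–Terry model. We show that, for ranking, the two can be exponentially far apart. Take $n$ items whose parameters form a Poisson process of fixed rate $\lambda$, compare every pair $k$ times, and let $s=\log n/\log k$. If $s\to0$ and $\log k=n^{o(1)}$, the expected average displacement of Rank Centrality is $(2+o(1))\lambda s\log(1/s)$. It therefore stays bounded away from zero when $k=n^a$, for every sufficiently large constant $a$, although the ML ranking is then exact with high probability. When $k=e^{cn/\lambda}$, Rank Centrality recovers the ranking with high probability if $c>1$, and fails with high probability if $1/2<c<1$. A single reweighting of its Markov chain restores exact recovery with polynomial $k$.

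## 1 Introduction

We study how accurately a random walk can rank $n$ items from noisy pairwise comparisons. Rank Centrality (RC) moves from the loser of a comparison to its winner and orders the items by stationary probability [Negahban et al., 2012]. It is attractive because it only requires solving one linear system.

Maystre and Grossglauser [2015a] explain its success by showing that RC linearizes the likelihood equations of the Bradley–Terry (BT) model. They obtain nearly the same error bounds for RC and ML. These bounds require the number $k$ of comparisons per pair to grow like the fourth or fifth power of the dynamic range $b$. In the second half of their paper they argue that a large range should make ranking easier, and they introduce a Poisson model in which $b$ is exponential in $n$.

This raises the question of how far the first half of that paper extends to the model of the second. Can the dependence on $b$ be removed when only the ranking matters? For a round robin, we find that it can for ML and cannot for RC.

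In Section 2, we determine (a) the average displacement of RC, with its leading constant, for $k$ between a large power of $n$ and $\exp(n^{o(1)})$. It decays only logarithmically in $k$. We also show (b) that RC recovers the ranking at $k=b^{c+o(1)}$ for $c>1$, but not for $1/2<c<1$. In Section 3, we show (c) that polynomial $k$ suffices for ML, and for RC after one reweighting. The separation is thus caused by the choice of weights in the linearization.

**Notations.** Items are labeled by their true rank, with item 1 the best. We write
$$\ell=\log n,\qquad \tau=\log k,\qquad s=\ell/\tau,\qquad B=\log(1/s),\qquad \varphi(t)=1/(1+e^{-t}).$$
The rate $\lambda$ is fixed and $n\to\infty$. The constant $C$ depends only on $\lambda$ and can change between occurrences. An event holds with high probability (w.h.p.) if its probability tends to one.

### 1.1 Poisson Bradley–Terry Model

Item $i$ has *depth* $x_i$ and weight $w_i=e^{-x_i}$, where
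$$x_1=0,\qquad x_{i+1}-x_i\ \text{ i.i.d. }\sim \mathrm{Exp}(\lambda). \tag{1}$$
The dynamic range is $b=e^{x_n}$, which is $e^{(1+o(1))n/\lambda}$ w.h.p. Item $j$ beats item $i$ with probability $p_{ij}=w_j/(w_i+w_j)$. Every pair is compared $k$ times, independently. Let $A_{ij}$ count the wins of $j$ over $i$, and let $L_i=\sum_{j\ne i}A_{ij}$.

The RC estimate is the solution of
$$\pi_iL_i=\sum_{j\ne i}\pi_jA_{ji},\qquad \pi_1=1. \tag{2}$$
Its ranking $\sigma$ lists the items by decreasing $\pi_i$. Ties and reducible chains can be handled arbitrarily. We measure the error by the average displacement
$$\Delta(\sigma)=\frac1n\sum_i|\sigma(i)-i|.$$

### 1.2 Related Work

For bounded $b$ and random pairs, Chen et al. [2019] prove that RC and regularized ML both have optimal sample complexity for top-$K$ ranking. Chen et al. [2022a] show that RC loses a constant factor in this setting. Lee et al. [2026] and Yang and Ma [2026] extend entrywise guarantees for RC to semi-random and general comparison graphs.

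Chen et al. [2022b] find minimax rates for full ranking with a different algorithm. Closest to our question, Chen [2023] gives informal and numerical evidence that RC is inferior to ML when the range is large, especially on graphs with locality. He questions whether polynomially many samples can suffice. Our results give a negative answer for the complete graph under (1). We know of no earlier proof of a superpolynomial separation between the two rankings.

Reweighted chains are due to Maystre and Grossglauser [2015a,b]. Fan et al. [2023] prove, under regularity conditions, that one reweighting attains the asymptotic efficiency of ML. Their first step is a consistent estimate, whereas ours is wrong by exponential factors. Maystre and Grossglauser [2017] study Quicksort further under (1).

Our proofs use the leave-one-out and leave-two-out ideas of Chen et al. [2019] and Gao et al. [2023], and a truncated first moment of the kind used for branching random walks. The logarithmic rate is reminiscent of the cutoff effect for traveling fronts [Brunet and Derrida, 1997].

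## 2 Ranking by Rank Centrality

In this section, we first consider approximate recovery and then exact recovery.

### 2.1 Average Displacement

**Theorem 1.** *Consider a round robin under (1). If $s=\log n/\log k\to0$ and $\log k=n^{o(1)}$, the RC ranking satisfies*
$$\mathbf E\,\Delta(\sigma)=(2+o(1))\,\lambda\, s\log(1/s).$$

A diagonal argument gives the following statement for polynomial budgets.

**Corollary 1.** *For every $\varepsilon>0$ there is $a_0(\varepsilon,\lambda)$ such that, for each fixed $a\ge a_0$, $k=\lceil n^a\rceil$ and all large $n$,*
$$(2-\varepsilon)\lambda\frac{\log a}{a}\le \mathbf E\,\Delta(\sigma)\le(2+\varepsilon)\lambda\frac{\log a}{a}.$$

The proof is in Appendix B. Here we describe the mechanism informally. Let $u_i=\pi_i/w_i$ and $\xi_{ji}=A_{ji}w_j/(kw_i)$. Then (2) becomes
$$\frac{L_i}{k}\,u_i=\sum_{j\neq i}u_j\xi_{ji},\qquad \mathbf E[\xi_{ji}\mid x]=\varphi(x_i-x_j), \tag{3}$$
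and $L_i/k\approx i$. In expectation, all better items contribute almost equally to the sum. In a typical sample, however, item $i$ never beats an item much more than $\tau$ above it. Hence $u_i\approx G(x_i-\tau)/i$, where
$$G(y)=\sum_{x_j>y}u_j\,\varphi(y+\tau-x_j). \tag{4}$$

The missing wins make $u$ decay by a factor of about $n$ over a distance $\tau$, that is, at rate $s$. The sum $G(x_i-\tau)$ is then dominated by its first terms, each of which holds a share $s/\lambda$. These terms belong to the opponents that $i$ beats only rarely.

An upset of probability $r$ therefore raises $\pi_i$ by the fraction $s/(\lambda r)$. It follows that an item overtakes a neighbor at distance $g$ with probability about $s/g$. Integrating over $s<g<1$ gives $\lambda s\log(1/s)$ inversions per item, and each costs two units of displacement.

The main difficulty is to prove that the decay is spread evenly. If it were concentrated in a few large drops, there would be far fewer inversions.

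### 2.2 Exact Recovery

**Theorem 2.** *Consider a round robin under (1) with $k=\lceil e^{cn/\lambda}\rceil$ and $c$ fixed. If $c>1$, the RC ranking is exact w.h.p. If $1/2<c<1$, it is incorrect w.h.p.*

Consequently, a condition $k\ge \mathrm{poly}(n)\,b^{\gamma}$ cannot guarantee that RC recovers the ranking unless $\gamma\ge1$. The proof is in Appendix B.5.

## 3 Maximum Likelihood and Reweighted Rank Centrality

Given the RC estimate $\pi$, let $\pi'$ be the stationary vector of the chain with rates
$$A_{ij}/(\pi_i+\pi_j). \tag{5}$$

**Theorem 3.** *There is $a_0(\lambda)$ such that, in a round robin under (1) with $k\ge n^{a_0}$, the ML estimate and $\pi'$ both induce the exact ranking with probability $1-O(1/n)$.*

The statement for ML follows from the classical fact that it ranks a round robin by number of wins [Zermelo, 1929]. For $\pi'$, the point is that $\pi$ need not be accurate. It only has to decay fast enough to suppress comparisons between distant items. The proof is in Appendix A.

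## 4 Conclusion

On round robins with Poisson scores, RC is dominated by its least reliable observations. Its error decays logarithmically at budgets for which ML is already exact, and one reweighting removes the defect.

Our results do not cover $k$ below a large power of $n$, or $k$ between $\exp(n^{o(1)})$ and $b^{1/2}$. The behavior of RC on comparisons collected by repeated sorting also remains open.

## A Analysis of the Markov Chain

Throughout, $n$ is large and $s$ is below a small constant depending on $\lambda$. Thus $\tau$ exceeds every multiple $C\ell$ that appears.

We use the Markov chain tree theorem [Anantharam and Tsoucas, 1989]. It states that the stationary mass of $v$ in an irreducible chain is proportional to $T_v$, the sum over spanning trees directed toward $v$ of the product of their rates.

Let $\mathcal E$ be the event that

- (E1) every interval $I\subset[0,x_n]$ contains $\lambda|I|\pm C(\ell+\sqrt{\ell|I|})$ items;
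- (E2) $A_{ij}=(1\pm n^{-5})kp_{ij}$ whenever $x_j-x_i\le\tau-12\ell$;
- (E3) $A_{ij}\le n^5kp_{ij}$ for all $i\ne j$.

Chernoff bounds for (E1) and (E2), and Markov's inequality for (E3), give $\mathbf P(\mathcal E)=1-O(n^{-3})$. On $\mathcal E$, all gaps are at most $C\ell$, the chain is irreducible, and $i=\lambda x_i+O(\sqrt{n\ell})$. For $i<j$ we also have
$$A_{ji}\ge k/3,\qquad A_{ij}\le 2ke^{-(x_j-x_i)/2},\qquad L_i=k(i+O(\ell)). \tag{6}$$
Moreover, $L_i$ is within $O(kn^{-4})$ of its mean given the depths. The means of $L_j$ and $L_i$ differ by at least $k\tanh((x_j-x_i)/2)$, so
$$L_j\ge(1+n^{-4})L_i\quad\text{if }x_j-x_i\ge n^{-2}. \tag{7}$$

We begin with crude bounds on the decay of $\pi$.

**Lemma 1.** *On $\mathcal E$, the following hold for $j<v$.*

*(a) The sum of $u_i$ over $0<x_v-x_i\le\tau-12\ell$ is at most $3nu_v$. Consequently, $u_v\ge n^{-C}u_j$ if $x_v-x_j\le2\tau$.*

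*(b) $\pi_v\le n^Ce^{-(x_v-x_j)/4}\pi_j$.*

*Proof.* The first claim follows from (3), because the relevant $\xi_{iv}$ are at least $1/3$ and $L_v\le kn$. Iterating it a bounded number of times gives the rest of (a).

For (b), put $z_i=\pi_ie^{x_i/4}$, so that
$$z_v=\sum_{i\ne v} z_iA_{iv}e^{(x_v-x_i)/4}/L_v.$$
By (6), the coefficients sum to at most $C\ell/(v-1)$. This is at most $1/2$ for $v>j_0$, with some $j_0=O(\ell)$.

Suppose $j\ge j_0$, and let $v>j$ maximize $z_v$. The items $i>j$ contribute at most $z_v/2$. An item $i\le j$ with $A_{iv}>0$ has $x_v-x_i\le\tau+5\ell$ by (E3). Hence $\pi_iA_{iv}\le n^5kw_vu_i\le n^Ckw_vu_j$ by (a). These items contribute at most $n^Cz_j$, which proves (b) for $j\ge j_0$.

For $j<j_0$, combine this with $x_{j_0}\le C\ell$ and the bound $\pi_v\le3n\pi_j$ for all $v>j$, which follows from (2) and (6). ∎

The next lemma controls the effect of deleting items. Let $\pi^S$ be the RC estimate computed without the items in $S$.

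**Lemma 2.** *Let $S\subset\{2,\dots,n\}$ be a pair or a terminal segment. On $\mathcal E$,*
$$\sum_{j\notin S}j^2|\pi_j-\pi^S_j|\le Cn^2\sum_{i\in S}\pi_i.$$
*In particular,*
$$\pi_j^S=(1\pm n^{-5})\pi_j\quad\text{if all of }S\text{ lies at least }C\ell\text{ deeper than }j. \tag{8}$$

*Proof.* Let $\delta=\pi-\pi^S$, so $\delta_1=0$. Let $j$ and $v$ range outside $S$. Subtracting the balance equations gives
$$\delta_j\sum_vA_{jv}-\sum_v\delta_vA_{vj}=f_j:=\sum_{i\in S}(\pi_iA_{ij}-\pi_jA_{ji}),$$
and $\sum_j|f_j|\le2kn\sum_{i\in S}\pi_i$ by (2). Put $\psi_1=0$ and $\psi_j=n+j$ for $j\ge2$. Take absolute values, multiply by $\psi_j$ and sum:
$$\sum_j|\delta_j|\sum_vA_{jv}(\psi_j-\psi_v)\le2n\sum_j|f_j|.$$
For $j\ge2$, (6) and (E1) bound the inner sum below by
$$\frac k3\Big(n+\frac{(j-4)_+^2}{2}\Big)-Ck\ell^2\ge \frac{kj^2}{C}.$$
This proves the first claim, and Lemma 1(b) gives (8). ∎

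*Proof of Theorem 3.* With probability $1-O(1/n)$, $\mathcal E$ holds and all gaps exceed $n^{-2}$. The ML estimate $\hat w$ satisfies
$$\sum_{j=1}^n\frac{\hat w_j}{\hat w_i+\hat w_j}=\frac{L_i}k+\frac12.$$
It therefore ranks by increasing $L_i$, which is correct by (7).

For $\pi'$, define
$$F_{ij}=\frac{w_iA_{ij}}{\pi_i+\pi_j},\qquad c_{ij}=c_{ji}=\frac{kw_ip_{ij}}{\pi_i+\pi_j}.$$
By the tree theorem, $\pi'_v/w_v$ is proportional to the total $F$-weight of the trees directed toward $v$. Call a pair *long* if its distance exceeds $\tau-12\ell$. We have $F\le n^5c$ on long pairs and $F=(1\pm n^{-5})c$ on the others.

If $i<j$ is long and $i\le m<j$, Lemma 1(b) gives
$$c_{ij}\le \frac{kw_j}{\pi_i},\qquad c_{m,m+1}\ge n^{-C}\,\frac{kw_{m+1}e^{(x_{m+1}-x_i)/4}}{\pi_i}.$$
Hence $c_{ij}\le n^Ce^{-\tau/4}c_{m,m+1}$.

Give long pairs weight $n^5c$ and other pairs weight $c$. Let $W$ be the total weight of undirected spanning trees. In a tree containing a long edge $ij$, that edge can be exchanged for some edge $\{m,m+1\}$ with $i\le m<j$. This map is at most $n^3$-to-one, so such trees have total weight at most $n^Ce^{-\tau/4}W\le n^{-5}W$.

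Every rooted sum is therefore $(1+O(n^{-4}))W$. After scaling, $\pi'_v=(1+O(n^{-4}))w_v$, and the ranking is exact. ∎

## B Analysis of the Displacement

In B.1–B.4 we assume the hypotheses of Theorem 1. They imply $n^{1-\delta}=o(sn)$ for every fixed $\delta>0$. When convenient, we regard the $n$ items as the beginning of an infinite Poisson sequence in which all pairs have been compared.

### B.1 Total Decay

We need a bound on $u$ whose error is only $o(1)$ in the exponent per distance $\tau$.

**Lemma 3.** *With probability $1-O(n^{-3})$, uniformly in $v$,*
$$\tau\log u_v\le-\int_0^{x_v}\log(st)\,dt+o(n).$$

*Proof.* Work on $\mathcal E$. We have $T_1\ge\prod_{j\ge2}\sum_{i<j}A_{ji}$. Each factor is $k(j+O(\ell))$ and at least $k/3$. A tree directed toward $v$ consists of a self-avoiding path $\gamma$ from 1 to $v$ and one outgoing edge at each vertex off the path. Therefore
$$u_v\le e^{C\ell^2}\sum_{\gamma:1\to v}\ \prod_{(i,j)\in\gamma}\frac{\xi_{ij}}{j}.$$

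Let $\bar x$ be the point of $[n/\tau^2,2n/\lambda]$ closest to $x$. We can replace each $1/j$ by $(1+o(1))/(\lambda\bar x_j)$ at a total cost $e^{Cn/\tau^2}$. This uses (E1) for $x_j\ge n/\tau^2$, and $\prod_{j\le N}N/j\le e^N$ for the other items.

Fix $\varepsilon>0$ and put
$$\Psi(x)=\frac1\tau\int_0^x(\log(s\bar t)-\varepsilon)\,dt.$$
The derivative $\Psi'$ is nondecreasing and equals $(1+o(1))s$ uniformly on $\mathbb R$. For a step $e=(i,j)$, let $t_e=x_j-x_i-\tau$. Splitting the increment at $x_j-\tau$ gives
$$\Psi(x_j)-\Psi(x_i)\le\log(s\bar x_j)-\varepsilon+st_e+o(s)|t_e|.$$
Consequently,
$$u_ve^{\Psi(x_v)}\le e^{o(n/\tau)}\sum_\gamma\prod_{e\in\gamma}\xi_ef(t_e),\qquad f(t)=\frac s\lambda e^{-\varepsilon/2+st+o(s)|t|},$$
where $f$ is deterministic. We extend the sum to all self-avoiding paths from item 1.

Given the depths, the edges of a path are independent. They satisfy $\mathbf E\xi_e\le1$ and $\mathbf P(A_e>0)\le\min(1,e^{-t_e})$. For any $h\ge0$, the Poisson moment formula bounds the expected sum of $\prod_e h(t_e)$ over paths with $M$ steps by $(\lambda\int h)^M$.

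Let $q(t)=\frac{s}{8\lambda}e^{t_+/2-st_-}$. Then $\lambda\int\min(1,e^{-t})q(t)\,dt\le1/2$. By Markov's inequality, with probability $1-O(n^{-3})$ every path with all $A_e>0$ has $\prod_e q(t_e)\le n^3$. On this event the path sum is at most
$$n^3\sum_\gamma\prod_{e\in\gamma}\xi_ef(t_e)q(t_e)^{-\sqrt s}.$$
Integrating separately over negative and positive $t$,
$$\lambda\int fq^{-\sqrt s}=se^{-\varepsilon/2}\Big(\frac{8\lambda}{s}\Big)^{\sqrt s}\Big(\frac{1+o(1)}{s}+O(s^{-1/2})\Big)=e^{-\varepsilon/2}+o(1).$$
The last sum over paths thus has mean $O(1/\varepsilon)$, and it is at most $n^4$ with the required probability.

We obtain $\log u_v\le-\Psi(x_v)+o(n/\tau)$. Letting $\varepsilon\to0$ sufficiently slowly proves the lemma. ∎

Until the end of B.4, we include the conclusion of Lemma 3 in $\mathcal E$.

Let $H=-\log G$ on $[0,x_n)$. This function decreases between items, and at $x_j$ it jumps up by
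$$\mu_j=\log\big(1+\varphi(\tau)u_j/G(x_j)\big).$$
Write $dH=\mu-\nu$, where $\mu$ is the measure of the jumps and $\nu\ge0$ is continuous. Their total masses are denoted by $|\mu|$ and $|\nu|$.

**Lemma 4.** *On $\mathcal E$, $|\mu|=(1+o(1))sn/\lambda$ and $|\nu|=o(sn)$.*

*Proof.* For $\tau/4\le t\le\tau-12\ell$, define
$$\eta_j(t)=\log\Big(1+u_j\Big/\sum_{x_j<x_v\le x_j+t}u_v\Big).$$
By (4), $\mu_j\le(1+n^{-12})\eta_j(t)$.

Given $i<n$, let $m$ be the last item with $x_m\le x_i+t$. Telescoping and Lemma 1(a) give
$$\sum_{i\le j<m}\eta_j(t)\le\log\frac{u_i+\dots+u_m}{u_m}\le\log(1+3n).$$
Restart from $m$ and repeat. Every group but the last spans at least $t-C\ell$, so
$$\sum_{j<n}\eta_j(t)\le(1+o(1))\frac{n\ell}{\lambda t}. \tag{9}$$
Taking $t=\tau-12\ell$ yields the upper bound on $|\mu|$.

Lemma 1(a) gives $H(0)\le C\ell$, and Lemma 3 gives $H(x_n-)\ge(1-o(1))sn/\lambda$. Since $|\mu|-|\nu|=H(x_n-)-H(0)$, both claims follow. ∎

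The same inequalities show that RC overestimates the dynamic range by the factor $1/u_n=b^{(1+o(1))s}$.

### B.2 The Decay Is Evenly Spread

**Lemma 5.** *W.h.p., all but $o(n)$ items satisfy $\mu_j\ge(1-o(1))s/\lambda$.*

*Proof.* Let $X=n/\lambda-n^{0.9}$, so that $x_n>X+2\tau$ on $\mathcal E$. For $\tau\le x\le X$ define
$$\Gamma(x)=H(x)-H(x-\tau)-\log(sx).$$
We will show that, outside a small set, $\Gamma$ has average at least $-o(1)$ and $e^\Gamma$ has average at most $1+o(1)$.

*Step 1: the average of $\Gamma$.* The integral of $H(x)-H(x-\tau)$ equals $\int_{X-\tau}^XH-\int_0^\tau H$. Lemma 3 bounds the first term below by $\int_0^X\log(st)\,dt-o(n)$. Lemma 1(a) bounds the second above by $C\tau\ell$. Hence
$$\int_\tau^X\Gamma\ge-o(n). \tag{10}$$

*Step 2: items that receive their expected inflow.* Reveal the items in order of depth, each with its comparisons against earlier items. Let $\tilde\pi$ be the RC estimate for items $1,\dots,i-1$, or the all-ones vector if their chain is reducible. Put $J_i=\{j:\tau/2<x_i-x_j<\tau-B\}$. Call $i$ *good* if
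$$\sum_{j\in J_i}\tilde\pi_jA_{ji}\ge(1-s^{1/4})\sum_{j\in J_i}\tilde\pi_jkp_{ji}.$$

Each $kp_{ji}$ here is at least $1/(2s)$. The conditional standard deviation of the left side is therefore at most $\sqrt{2s}$ times its mean. Given the past and $x_i$, item $i$ is good with probability at least $1-2\sqrt s$.

Good items thus arrive with conditional intensity at least $\lambda/2$. W.h.p., every interval of length $C\ell$ in $[0,2n/\lambda]$ contains one.

On $\mathcal E$, apply (8) to $J_i$, and apply (E2) to the items of depth at least $x_i-\tau/2$. Every good $i\le n$ then satisfies
$$\Big(\frac{L_i}k+1\Big)u_i\ge(1-o(1))\sum_{x_j>x_i-\tau+B}u_j\varphi(x_i-x_j). \tag{11}$$

*Step 3: small sets contribute little to (10).* Let $x^+$ be the depth of the first good item after $x$. Since $\varphi(t)\ge s\varphi(t+B)$, (11) gives $G(x)\ge sG(x^+-\tau+B)/(4n)$. Therefore
$$\Gamma(x)\le\log\frac{4n}{s^2x}+\mu\big((x-\tau,\,x^+-\tau+B]\big).$$
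Let $\rho_j$ be the distance from $x_j+\tau-B$ back to the preceding good item, capped at $C\ell$. W.h.p., the last term integrates to at most $\sum_{x_j\le X}\mu_j(B+\rho_j)$.

The variables $\mu_j$ and $\rho_j$ are dependent. To separate them, let $\tilde\eta_j$ be the value of $\eta_j(\tau/4)$ computed from the RC estimate for the items of depth at most $x_j+\tau/2$. Cap it at $n$, and set it to $n$ if it is undefined.

On $\mathcal E$, (8) gives $\tilde\eta_j=(1+o(1))\eta_j(\tau/4)$ for $x_j\le X$, and so $\mu_j\le2\tilde\eta_j$. The history up to depth $x_j+\tau/2$ determines $\tilde\eta_j$. Given that history, $\rho_j$ has mean at most $2/\lambda$. By (9),
$$\mathbf E\Big[\mathbf 1_{\mathcal E}\sum_{x_j\le X}\mu_j\rho_j\Big]\le C\,\mathbf E\sum_{j\le n,\ x_j\le X}\tilde\eta_j\le Csn.$$
Also $B|\mu|=o(n)$. It follows that, w.h.p.,
$$\int_{\mathcal B}\Gamma\le o(n)\quad\text{for every }\mathcal B\subset[\tau,X]\text{ of measure at most }ns^{1/5}. \tag{12}$$

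*Step 4: the average of $e^\Gamma$.* Put $R=s^{-1/2}$. Call $x\in[n/\tau^2,X]$ *regular* if

- $(x,x+R]$ contains at least $(1-s^{1/8})\lambda R$ good items, and
- $\mu+\nu$ gives mass at most $s^{1/4}$ to $[x,x+R]\cup[x-\tau,x-\tau+2R]$.

For a given $x$, the first condition fails with probability $O(s^{1/4})$, by Chebyshev's and Markov's inequalities. The second fails on a set of measure $O(ns^{1/4})$, by Lemma 4. W.h.p., the set $\mathcal R$ of regular points therefore omits at most measure $ns^{1/5}$ from $[\tau,X]$. By (10) and (12), $\int_{\mathcal R}\Gamma\ge-o(n)$.

Let $x$ be regular, and let $i$ be good with $x_i\in(x,x+R]$. On each of the two intervals above, $G$ varies by a factor $1+o(1)$ and $u_j=(1+o(1))\mu_jG(x_j)$. The sum in (11) is thus $(1+o(1))G(x-\tau)$. Since $L_i/k=(1+o(1))\lambda x$,
$$\mu_i\ge(1-o(1))\frac{G(x-\tau)}{\lambda x\,G(x)}=(1-o(1))\frac s\lambda e^{\Gamma(x)}. \tag{13}$$

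Sum over these items and integrate over $\mathcal R$. As $\int\mu((x,x+R])\,dx\le R|\mu|$, we obtain $\int_{\mathcal R}e^\Gamma\le(1+o(1))n/\lambda$. Hence
$$\int_{\mathcal R}(e^\Gamma-1-\Gamma)\le o(n).$$
The integrand is nonnegative, and it is bounded away from zero when $\Gamma$ is. So $\Gamma=o(1)$ outside a set of measure $o(n)$.

By (13), each remaining $x$ is followed within distance $R$ by $(1-o(1))\lambda R$ items with the desired property. Each item is counted by a set of $x$ of measure at most $R$, so there are $(1-o(1))n$ such items. ∎

### B.3 Inserting Two Items

We now express an inversion through the estimate computed without the two items involved. Put $\kappa=n^{-1/2}$.

**Lemma 6.** *On $\mathcal E$, let $n^{0.9}\le i<i'$ and $g=x_{i'}-x_i\le C\ell$. With $S=\{i,i'\}$, define*
$$Y=\sum_{j\notin S}\pi^S_jA_{ji},\qquad Y'=\sum_{j\notin S}\pi^S_jA_{ji'}.$$

*(a) If $Y'>(1+\kappa)Y$, then $\pi_{i'}>\pi_i$. If $\pi_{i'}\ge\pi_i$, then $Y'>(1-\kappa)Y$.*

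*(b) If $\pi_{i'}\ge\pi_i$ and $g\ge1$, then $Y'_{\rm far}>Y_{\rm far}/2$, where the subscript restricts the sums to $x_j\le x_i-\tau/2$.*

*Proof.* By (6) and (E1), $A_{ji}$ and $A_{ji'}$ are at most $4kj^2/i^2$. Lemma 2 and (2) then give
$$|Y-ki\pi_i|+|Y'-ki\pi_{i'}|\le Cn^{-0.7}ki(\pi_i+\pi_{i'}),$$
which implies (a).

For (b), (E2) and (7) give $A_{ji'}/L_{i'}\le A_{ji}/L_i$ for every $j\notin S$ with $x_j>x_i-\tau/2$. Also $\pi_iA_{ii'}/L_{i'}<\pi_{i'}A_{i'i}/L_i$. By (2), the far items must send strictly more flow to $i'$ than to $i$. Now apply (8). ∎

The density of $(x_2,\dots,x_n)$ on the ordered region is $\lambda^{n-1}e^{-\lambda x_n}$. An expected sum over pairs $1<i<i'<n$ therefore equals $\lambda^2$ times an expected integral over two depths inserted into a model with $n-2$ items. We call this the *insertion formula*. All preceding lemmas apply to the smaller model, and we keep the same notation for it.

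Condition on that model. A *probe* at depth $x$ beats each item $j$ an independent number $N_j\sim\mathrm{Bin}(k,\varphi(x_j-x))$ of times. Its inflow is $Y_x=\sum_j\pi_jN_j$, and different probes are independent.

Write $y=x-\tau$ and $r_j=e^{x_j-y}$. Then $\mathbf EN_j=r_j\varphi(x-x_j)$, and
$$Y_x=ke^{-x}\sum_j\frac{u_jN_j}{r_j}=ke^{-x}G(y)\,(1+\beta_x+\zeta_x). \tag{14}$$
Here $1+\beta_x$ comes from the items with $x_j>y$, and $\zeta_x\ge0$ comes from the others. The two parts are independent, and $\mathbf E\beta_x=0$.

**Lemma 7.** *Let $n^{0.95}\le x<x_n$.*

*(a) If $\nu([y,y+2B])\le1$, then*
$$(\mathbf E\beta_x^2)^{1/2}\le\alpha(y):=2s+C\sum_{y<x_j\le y+2B}\mu_je^{-(x_j-y)/2}.$$

*(b) For $0<W\le 2B$, let $\zeta^W_x$ be the part of $\zeta_x$ with $x_j>y-W$. Then*
$$\log(1+\mathbf E\zeta_x^W)\le(1+1/k)\,\mu((y-W,y]),\qquad\int\mathbf P(\zeta_x\ne\zeta_x^W)\,dx\le ne^{-W}.$$

*Proof.* For (a), we add the standard deviations of the terms. If $x_j>y+2B$, then $\mathbf EN_j\ge1/(2s^2)$, so the standard deviation is at most $2s$ times the mean. For the other terms it is at most $u_jr_j^{-1/2}$, and $u_j\le2\mu_jG(x_j-)\le C\mu_jG(y)$.

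For (b), if $x_j\le y$, then $G(x_j)\le G(y)+\sum_{x_j<x_v\le y}u_v$. By concavity, $\mu_j\ge\varphi(\tau)\log(1+u_j/G(x_j))$. Summing over $y-W<x_j\le y$ and telescoping proves the first bound. The second follows by integrating $\sum_{x_j\le y-W}r_j$. ∎

### B.4 Proof of Theorem 1

Let $K$ count the pairs $i<i'$ with $\pi_{i'}\ge\pi_i$. Let $K_1$ count the indices with $\pi_{i+1}>\pi_i$. Then
$$2K_1\le n\Delta(\sigma)\le2K.$$
The upper bound is the inequality of Diaconis and Graham [1977]. For the lower bound, write $n\Delta=2\sum_m|\{i\le m:\sigma(i)>m\}|$. The $m$-th term is nonzero when $\sigma(m)>\sigma(m+1)$.

Fix a small $\varepsilon>0$. It suffices to show $\mathbf EK\le(1+O(\varepsilon))\lambda sBn$ and $\mathbf EK_1\ge(1-O(\varepsilon))\lambda sBn$.

**Upper bound.** By Lemma 1(b), every pair counted by $K$ on $\mathcal E$ has distance at most $C\ell$. Let $Q(x,g)$ be the conditional probability that probes at $x$ and $x+g$ satisfy the necessary conditions of Lemma 6. The insertion formula gives
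$$\mathbf EK\le\lambda^2\,\mathbf E\Big[\mathbf 1_{\mathcal E}\iint Q(x,g)\,dx\,dg\Big]+o(sn),$$
over $n^{0.95}\le x<x+g<x_n$ and $g\le C\ell$. The error term covers the boundary pairs and the failure of $\mathcal E$ in either model.

We first show that
$$Q(x,g)\le Ce^{-g}. \tag{15}$$
Assume $g\ge1$. The total variation distance between $\mathrm{Bin}(k,p)$ and $\mathrm{Poisson}(kp)$ is at most $p$ [Barbour and Hall, 1984]. We can thus make all far counts Poisson at a cost $2ne^{-\tau/2}\le e^{-g}$.

Then $Y_{\rm far}$ dominates a sum of $M=\lfloor e^g/2\rfloor$ independent copies of $Y'_{\rm far}$. If $Y'_{\rm far}>Y_{\rm far}/2$, then $Y'_{\rm far}$ strictly exceeds all but at most one of these copies. By exchangeability, this has probability at most $2/(M+1)$, which proves (15).

By (15) and Lemma 4, each of the following regions contributes $o(sBn)$ to the integral:

- $g>2B$, or $g<2\kappa/\varepsilon$;
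- $\nu([y,y+4B])>1$, which holds on a set of $x$ of measure at most $4B|\nu|$;
- $\nu([y,y+g])>\varepsilon g$, which for each $g$ holds on a set of measure at most $|\nu|/\varepsilon$.

Elsewhere, (14) shows that $Y_{x+g}>(1-\kappa)Y_x$ forces one of
$$|\beta_{x+g}|>\varepsilon g,\qquad\log(1+\beta_x)<-\varepsilon g,\qquad\log(1+\zeta_{x+g})>(1-4\varepsilon)g.$$

Each of the first two cases contributes to $Q$ at most
$$\min\{Ce^{-g},\ C_\varepsilon\alpha^2/\min(g,1)^2\},$$
with $\alpha=\alpha(y+g)$ or $\alpha(y)$. With the argument of $\alpha$ held fixed, the integral over $g$ is $O_\varepsilon(\alpha)$. Since $\int\alpha=O(sn)$, these cases contribute $o(sBn)$.

For the third case, hold $x'=x+g$ fixed and take $W=(1+\varepsilon)B$. The integral over $g\le2B$ is at most
$$\frac{\mathbf E\log(1+\zeta_{x'}^W)}{1-4\varepsilon}+2B\,\mathbf P(\zeta_{x'}\ne\zeta_{x'}^W).$$
By Jensen's inequality and Lemma 7(b), its integral over $x'$ is at most
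$$(1+O(\varepsilon))B|\mu|+2Bns^{1+\varepsilon}=(1+O(\varepsilon))\,sBn/\lambda.$$
This proves the bound on $\mathbf EK$.

**Lower bound.** Let $\chi(t)$ count the items in $[t+\log\varepsilon,t]$. Counting nearby pairs gives $\mathbf E\int\chi^2=O_\varepsilon(n)$. We can therefore work on the event, of probability $1-o(1)$, that $\mathcal E$ and the conclusion of Lemma 5 hold and $\int\chi^2\le n\sqrt B$.

Call $x\in[n^{0.95},x_n-1]$ *calm* if

- $[y-2B,y+3B]$ contains at most $B^2$ items and has $(\mu+\nu)$-mass at most $sB^2$;
- $\mathbf P(\zeta_x\ne\zeta_x^{2B})\le s$;
- $[x,x+1/B]$ contains no item.

By Markov's inequality and Lemmas 4 and 7, all of $[0,x_n]$ except measure $O(n/B)$ is calm.

Fix $g\in[sB^4,1/B]$ and a calm $x$. By Lemma 7, with probability $1-o(1)$ the quantities $|\beta_x|$, $|\beta_{x+g}|$ and $\zeta_x$ are all at most $sB^3=o(g)$. This event is independent of the counts that define $\zeta_{x+g}$. On it, (14) shows that $\zeta_{x+g}\ge(1+\varepsilon)g$ implies $Y_{x+g}>(1+\kappa)Y_x$.

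Put $r^*=(1-3\varepsilon)s/(\lambda g)$. Consider the items with
$$\mu_j\ge(1-\varepsilon)s/\lambda\qquad\text{and}\qquad\varepsilon r^*\le r_j\le r^*,$$
and let $\Lambda(y)$ be the sum of their $r_j$. These items lie in $[y-2B,y]$, so they satisfy $u_j\ge(1-o(1))\mu_jG(y+g)$. A single win of the deeper probe over one of them gives $\zeta_{x+g}\ge(1+\varepsilon)g$. Since $\Lambda(y)\le B^2r^*=o(1)$,
$$\mathbf P\big(Y_{x+g}>(1+\kappa)Y_x\big)\ge(1-o(1))\Lambda(y).$$

By Lemma 5, $\int_{\mathbb R}\Lambda=(1-\varepsilon-o(1))r^*n$. Also $\Lambda(y)\le r^*\chi(y+\log r^*)$. Within the support of $\Lambda$, the $y$ that do not come from a calm $x$ have measure $O(n/B)$. By Cauchy–Schwarz they contribute $o(r^*n)$.

All these estimates are uniform in $g$. For calm $x$ the two probes are adjacent, so Lemma 6(a) and the insertion formula give
$$\mathbf EK_1\ge(1-O(\varepsilon))\,\lambda^2\int_{sB^4}^{1/B}\frac{sn}{\lambda g}\,dg-o(1)=(1-O(\varepsilon))\,\lambda sBn.\qquad∎$$

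### B.5 Proof of Theorem 2

Here $\mathcal E$ again means (E1)–(E3). Let $\bar T_v$ be the tree sum with rates $kp_{ij}$. By reversibility, $\bar T_v=w_v\bar T_1$.

If $c>1$, then (E2) covers every pair. The tree theorem gives $u_v=1+O(n^{-4})$ for all $v$. W.h.p. all gaps exceed $n^{-2}$, so the ranking is exact.

Now let $1/2<c<1$ and $I=\{j:x_j\le n/(2\lambda)\}$. Apply the preceding argument to the items of depth at most $\tau-12\ell$, and then use (8). This gives $u_j=1+O(n^{-4})$ for $j\in I$.

*A bound on $\sum_vu_v$.* A tree uses each pair at most once, so $\mathbf E[T_v\mid x]=\bar T_v$. In a tree directed toward item 1, an edge not covered by (E2) can be redirected to item 1. This multiplies the expected weight by at least $k/(2n^{12})$, and the map is at most $n^2$-to-one. Such trees form a negligible part of $\bar T_1$, so $T_1\ge\bar T_1/2$ on $\mathcal E$. Hence $\mathbf E[u_v\mathbf 1_{\mathcal E}]\le2$, and w.h.p.
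$$\sum_vu_v\le U:=n\sqrt\ell.$$

*A sufficient condition for an error.* For $x_i\ge\tau$, define
$$\Xi_i=\sum_{j\in I}\big(\xi_{ji}-\varphi(x_i-x_j)\mathbf 1\{x_j>x_i-\tau\}\big).$$
Every $A_{ji}$ with $j\notin I$ is covered by (E2). Thus (3) gives
$$(L_i/k+1/2)\,u_i=G(x_i-\tau)+(1+o(1))\,\Xi_i+O(1).$$

Suppose that $g=x_{i+1}-x_i\in[n^{-1/2},1]$. From $i$ to $i+1$, the factor $L_i/k+1/2$ grows by at most $e^{2g}$, because $\varphi(t+g)\le e^g\varphi(t)$. The term $G(x_i-\tau)$ is at most $U$ and decreases by at most $C\ell$. Since $e^{3g}\le1+20g$, the event
$$\mathcal D_i=\{n^{-1/2}\le g\le1,\ \ |\Xi_i|\le n^{1/4},\ \ \Xi_{i+1}\ge30Ug\}$$
implies $\pi_{i+1}>\pi_i$.

*Some $\mathcal D_i$ occurs.* Take an even $i<n$ with $\tau\le x_i\le n/\lambda$. Condition on $x_1,\dots,x_i$ and on the comparisons among earlier items. Suppose that the depths in $I$ obey (E1), and put $r_j=e^{x_j-x_i+\tau}$.

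The terms of $\Xi_i$ with $r_j>1$ are centered and have total variance $O(\ell)$. Those with $1/n\le r_j\le1$ are nonnegative and have total mean $O(\ell)$. The others all vanish with probability $1-O(\ell/n)$. So $|\Xi_i|\le n^{1/4}$ with probability $1-o(1)$. Likewise, given $g\le1$, the centered part of $\Xi_{i+1}$ is at least $-n^{1/4}$ with probability $1-o(1)$, independently of its nonnegative part.

Let $d_i$ count the items $j$ with $1/n\le r_j\le n^{-2/3}$. A win of $i+1$ over such an item has probability at least $r_j/C$, and it adds at least $1/r_j$ to $\Xi_{i+1}$. This is enough when $n^{-1/2}\le g\le1/(31Ur_j)$, which has probability at least $1/(CUr_j)$. These $r_j$ sum to $o(1)$, so the conditional probability of $\mathcal D_i$ is at least $d_i/(CU)$.

Each item of depth at most $(1-c)n/(2\lambda)$ is counted in $d_i$ by all even $i$ in a window of length $\ell/3$. With probability $1-o(1)$, that window contains at least $\lambda\ell/10$ such indices. By Markov's inequality this holds for most of these items, so $\sum_id_i\ge n\ell/C$ w.h.p.

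The conditional probabilities of the successive events $\mathcal D_i$ therefore sum to at least $\sqrt\ell/C$ w.h.p. The probability that they do so and no $\mathcal D_i$ occurs is at most $e^{-\sqrt\ell/C}$. Hence the ranking is incorrect w.h.p. ∎
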